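\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\opt}{\hat m}

\title{Limits of Approximation for Shipping Container Delivery Scheduling:\\
A Staircase of Ratios and a Square-Root Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{container delivery scheduling problem} of Collins, Letsios and Mihaylov, orders with integer due times must be consolidated into the fewest containers so that the total earliness and tardiness of each container is at most $B$.
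They gave a 2-approximation algorithm.
We show how far this guarantee can be improved, in two senses.
First, the cost of a better ratio is a step function.
For every fixed integer $k\geq2$ and real $x\geq0$, a ratio below $1+1/k$ is achievable in time $B^x$ times a polynomial if and only if bin packing with $k$ bins of capacity $T$ is solvable in time $T^x$ times a polynomial.
In that case, the ratio $1+1/(k+1)$ is achievable too.
This yields a pseudo-polynomial approximation scheme.
Its exponent $O(1/\epsilon)$ of $B$ has optimal order under the Exponential Time Hypothesis, and its linear dependence on $B$ for the ratio $4/3$ is optimal under the Strong Exponential Time Hypothesis.
Second, if the due times span at most $LB$ time units and the optimum is $m$, we compute a solution with at most $m+\sqrt{mL}+1$ containers in polynomial time.
For every integer $L\geq1$ and even $m\geq2L$, guaranteeing $m+\sqrt{mL}/18$ containers is $\mathcal{NP}$-hard.
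\end{abstract}

\section{Introduction}

A supplier who ships several orders in one container saves on transport, but these orders then reach the distribution center together.
Some wait in storage and others arrive late.
Collins, Letsios and Mihaylov \cite{CLM} modeled this conflict, which they encountered in an industrial supply chain, by limiting the inventory cost that any single container may cause.

Formally, each item (order) $i$ has an integer due time $d_i$.
A container, or \emph{bin}, that holds a set $\cS$ of items and is delivered at time $\tau$ has cost $\sum_{i\in\cS}|d_i-\tau|$.
The \emph{container delivery scheduling problem} asks for the smallest number $\opt$ of bins, each of cost at most $B$, that hold all items.
It is shown in \cite{CLM} that the problem is $\mathcal{NP}$-hard and has a 2-approximation algorithm.
That paper closes by asking whether nested and other non-sequential solutions lead to better bounds.
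We are not aware of a published improvement on the factor 2.

We show that the answer is governed by two quantities.
One is the magnitude of $B$, which is moderate when time is counted in days, so that running times polynomial in $B$ are of interest.
The other is the horizon $H=\max_id_i-\min_id_i$, measured in multiples of $B$.
For each of them, we prove a lower bound and give an algorithm that meets it.
None of our algorithms exceeds the bound $B$.

\paragraph{Related Work}

Container delivery scheduling is the one-dimensional case of covering a metric space by the fewest stars of bounded total length.
Star covers were studied by Even et al.\ \cite{EGKRS} and by Arkin, Hassin and Levin \cite{AHL}, who obtain a constant ratio by splitting the clusters of a $k$-median solution.
Gamlath and Grinberg \cite{GG} give bicriteria algorithms for restricted center locations.
These results apply to arbitrary metrics and do not give ratios below 2 on the line.

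The closest algorithmic work is on minimum-load $k$-facility location, for which Ahmadian et al.\ \cite{ABFJSS} give a polynomial-time approximation scheme on the line.
Both problems measure a bin in the same way.
However, their scheme keeps the number of bins and relaxes $B$ by a factor $1+\epsilon$, whereas we must keep $B$.
Our lower bounds show that the two tasks have different complexity.
We borrow from \cite{ABFJSS} the idea of uncrossing a fractional assignment to prepare it for dynamic programming.

Finally, $k$-Bin Packing asks whether given integers fit into a fixed number $k$ of bins of capacity $T$.
The textbook dynamic program depends on $T$ as $T^{k-1}$.
Abboud et al.\ \cite{ABHS} show that this exponent is optimal for $k=2$ under the Strong Exponential Time Hypothesis (SETH).
Improving on Jansen et al.\ \cite{JKMS}, Bringmann, D\"urr and W\k{e}grzycki \cite{BDW} show that it cannot be $o(k)$ under the Exponential Time Hypothesis (ETH), and ask whether $k-1$ is optimal.
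These results concern exact solutions with $k$ bins, whereas ours concern approximate solutions with arbitrarily many bins.

\paragraph{Contributions and Paper Organization}

Our main result, Theorem~\ref{thm:main}, is an unconditional equivalence.
For every ratio $\rho$ with $1+\frac1{k+1}\leq\rho<1+\frac1k$, the exponents of $B$ with which $\rho$ can be achieved are exactly the exponents of $T$ with which $k$-Bin Packing can be solved.
Here $k\geq2$ is fixed and polynomial factors are ignored.
Thus, the best exponent can change only at the ratios $3/2,4/3,5/4,\ldots$
For example, any algorithm with asymptotic ratio $1.49$ can be converted into one with absolute ratio $4/3$ and the same exponent.
Table~\ref{tab:results} lists the consequences.
They include a polynomial-time approximation scheme for polynomially bounded due times.

\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
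\toprule
Ratio $\rho$ & Sufficient exponent of $B$ & Necessary exponent of $B$\\
\midrule
$\rho\geq 3/2$ & $0$ & $0$\\
$4/3\leq\rho<3/2$ & $1$ & $1$, under SETH\\
$1+\frac1{k+1}\leq\rho<1+\frac1k$ & that of $k$-Bin Packing, & that of $k$-Bin Packing,\\
 & which is at most $k-1$ & which is not $o(k)$ under ETH\\
\bottomrule
\end{tabular}
\caption{Dependence of the running time on $B$, up to polynomial factors.}
\label{tab:results}
\end{table}

Our second result determines the best additive error up to a constant factor.
On instances with $H\leq LB$ and $\opt=m$, the error $\sqrt{mL}+1$ is achievable in polynomial time (Theorem~\ref{thm:nested}).
For every integer $L\geq1$ and even $m\geq2L$, the error $\sqrt{mL}/18$ is not, unless $\mathcal P=\mathcal{NP}$ (Corollary~\ref{cor:additive}).
The algorithm outputs one nested and one sequential family of bins, so it answers the closing question of \cite{CLM} positively.

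Section~\ref{sec:prelim} fixes notation and states the results that we cite.
Section~\ref{sec:lower} derives both lower bounds from one construction.
Section~\ref{sec:nested} presents the additive algorithm.
Section~\ref{sec:sweep} reduces $(1+\frac1{k+1})$-approximation to $k$-Bin Packing and proves the equivalence.
Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}
\label{sec:prelim}

An instance $\langle\I,B\rangle$ has items $\I=\{1,\ldots,n\}$, where $n\geq2$, integer due times $d_1\leq\ldots\leq d_n$, and an integer $B\geq1$.
Numbers are encoded in binary.
Translating all due times changes nothing, so we allow negative ones.
We write $\D=\{d_1,\ldots,d_n\}$, $H=d_n-d_1$ and $\delta_i(\tau)=|d_i-\tau|$.
The \emph{cost} of item $i$ in a bin delivered at $\tau$ is $\delta_i(\tau)$.
Several bins may be delivered at the same time.

A set $\cS\subseteq\I$ is \emph{feasible} if $\sum_{i\in\cS}\delta_i(\tau)\leq B$ for some $\tau$.
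This sum is minimized at a median of the due times in $\cS$.
Hence, every solution can be made \emph{normal}, meaning that each bin is delivered at the due time of one of its own items.
An algorithm is \emph{$\rho$-approximate} if it uses at most $\rho\opt$ bins, and \emph{asymptotically $\rho$-approximate} if it uses at most $\rho\opt+o(\opt)$ bins.

An instance of \emph{$k$-Bin Packing} consists of an integer $T\geq1$ and integers $a_1,\ldots,a_N\in[0,T]$.
The question is whether they can be split into $k$ parts, each with sum at most $T$.
The notation $O^*(\cdot)$ hides a polynomial in the input length, whose degree may depend on fixed parameters such as $k$ and $\epsilon$.
We use the following known facts only to derive corollaries.
\begin{itemize}
\item[(F1)] $k$-Bin Packing is solvable in $O^*(T^{k-1})$ time for $k\geq1$, and is $\mathcal{NP}$-hard for $k\geq2$ (see \cite{BDW}).
\item[(F2)] Under SETH, Subset Sum with target $t$ has no $O^*(t^x)$-time algorithm for any $x<1$ \cite{ABHS}.
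By the standard reduction to Partition, 2-Bin Packing then has no $O^*(T^x)$-time algorithm for any $x<1$.
\item[(F3)] Under ETH, $k$-Bin Packing has no $2^{o(N)}T^{o(k)}$-time algorithm \cite[Theorem~1.1]{BDW}.
In particular, if it is solvable in $O^*(T^{x_k})$ time for every fixed $k$, then $x_k$ is not $o(k)$.
\end{itemize}

\section{Lower Bounds}
\label{sec:lower}

Section~\ref{sec:construction} encodes $k$-Bin Packing in a gadget whose horizon is much shorter than $B$.
Section~\ref{sec:ratio} places copies of the gadget far apart to bound the approximation ratio.
Section~\ref{sec:additive} places them close together to bound the additive error.

\subsection{Construction}
\label{sec:construction}

Fix integers $k\geq2$ and $q\geq1$, and take a $k$-Bin Packing instance $a_1,\ldots,a_N,T$.
By appending zeros, assume that $N$ is a multiple of $q$ and $N\geq10(k+1)q^3$.
Set
\[
U=T+1,\qquad X=k!\,NU,\qquad B=X+T,\qquad M=(k+1)q\,(k!\,N+1).
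\]
Note that $B\leq2X$ and $MU>(k+1)qB$.
The gadget has two kinds of items:
\begin{itemize}
\item $M$ \emph{anchors} due at $\tau_j=-k!\,U/j$, for each $j\in\{1,\ldots,k\}$;
\item $\sum_{j=1}^kjN$ \emph{cargo} items, of which $N$ are due at $a_1,\ldots,a_N$ and the rest at $0$.
\end{itemize}
As in the hardness proof of \cite{CLM}, the many identical items serve to fix the delivery times.
The harmonic spacing of these times then fixes the number of cargo items in each bin.

\begin{lemma}
\label{lem:gadget}
Consider $k$ bins delivered at $\tau_1,\ldots,\tau_k$.
Bin $j$ can hold at most $jN$ cargo items.
The bins can hold all cargo items if and only if the $k$-Bin Packing instance is a yes-instance.
\end{lemma}
\begin{proof}
A cargo item due at $a$ costs $k!\,U/j+a$ in bin $j$.
Hence, $jN+1$ cargo items cost at least $X+k!\,U/j\geq X+U>B$.
If all cargo is packed, bin $j$ must therefore hold exactly $jN$ cargo items.
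Their cost is $X$ plus the sum of their due times, so this sum is at most $T$.
Conversely, each part of a solution to $k$-Bin Packing has at most $N$ numbers.
We complete the $j$-th part to $jN$ items with the remaining cargo, which is due at $0$, and its cost is at most $X+T$.
\end{proof}

For an integer $\sigma\geq4k!\,U$, let $\I(\sigma)$ consist of $q$ copies of the gadget, translated by $0,\sigma,\ldots,(q-1)\sigma$.
For fixed $k$ and $q$, this instance has $n=O(N)$ and $B=O(NT)$.
A gadget has horizon less than $2k!\,U\leq\sigma/2$.
Thus, items in copies whose indices differ by $z\geq1$ are at distance at least $z\sigma/2$.

In a normal solution, each bin is delivered at a due time of exactly one copy, which \emph{hosts} it.
A copy is \emph{plain} if it hosts exactly $k$ bins.
It \emph{exports} one of its items if the bin of that item is hosted by another copy.

\begin{lemma}
\label{lem:anchors}
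In a normal solution for $\I(\sigma)$ with at most $(k+1)q$ bins, every anchor time of every copy is a delivery time.
For a no-instance, every plain copy in such a solution exports an item.
For a yes-instance, $\opt=kq$.
\end{lemma}
\begin{proof}
An anchor time is at distance at least $U$ from every other due time.
If no bin is delivered there, its anchors cost at least $MU>(k+1)qB$ in total, which is impossible.
So $\opt\geq kq$, and the bins of a plain copy are delivered exactly at its anchor times.
The last two claims now follow from Lemma~\ref{lem:gadget}, as anchors cost nothing at their own due time.
\end{proof}

\subsection{Approximation Ratio}
\label{sec:ratio}

\begin{theorem}
\label{thm:ratio}
Let $k\geq2$, $x\geq0$ and $\rho<1+1/k$.
If container delivery scheduling has an asymptotically $\rho$-approximate algorithm running in $O^*(B^x)$ time, then $k$-Bin Packing is solvable in $O^*(T^x)$ time.
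\end{theorem}
\begin{proof}
Choose a constant $q$ so large that the algorithm uses fewer than $(k+1)q$ bins whenever $\opt=kq$.
Run it on $\I(4B)$, where no item can be exported, since it would cost at least $2B$.
By Lemma~\ref{lem:anchors}, a yes-instance gives $\opt=kq$.
For a no-instance, a normal solution with fewer than $(k+1)q$ bins would have a plain copy, which would export an item.
So the algorithm uses fewer than $(k+1)q$ bins exactly for the yes-instances.
The running time follows from $B=O(NT)$.
\end{proof}

\subsection{Additive Error}
\label{sec:additive}

When the copies are close together, one additional bin can collect items from many of them.
We show that this is the only way to save bins, and that it has a square-root limit.

\begin{theorem}
\label{thm:additive}
Let $k\geq2$ and $1\leq L\leq q$ be integers, and set $m=kq$.
The instance $\I(LX/q)$ has $H\leq LB$.
It has $\opt=m$ for a yes-instance and $\opt>m+\sqrt{mL}/(9k)$ for a no-instance.
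\end{theorem}
\begin{proof}
The value $\sigma=LX/q$ is an integer and satisfies
\[
\sigma\geq (N/q)\,k!\,U\geq4k!\,U,\qquad \sigma\geq LB/(2q),\qquad H\leq q\sigma\leq LB.
\]
Lemma~\ref{lem:anchors} settles the yes-instances.
For a no-instance, take a normal optimal solution with $kq+e$ bins.
We must show that $e>\sqrt{qL/(81k)}$.
Since $L\leq q$, we may assume that $e\leq q/6$, so Lemma~\ref{lem:anchors} applies.
Call a copy \emph{rich} if it is not plain.
There are at most $e$ rich copies, and together they host at most $(k+1)e$ bins.

First, we claim that items are exported only to rich copies.
An exported item costs at least $\sigma/2\geq B/(4q)$, and the total cost is at most $(k+1)qB$.
Hence, at most $4(k+1)q^2$ items are exported overall.
Suppose that the $j$-th bin of a plain copy contains an item of another copy.
The number of cargo items of its own copy in this bin is then at most
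\[
\frac{X+T-\sigma/2}{k!\,U/j}<jN+1-\frac{N}{2q}.
\]
By Lemma~\ref{lem:gadget}, each other bin $j'$ of the copy holds at most $j'N$ of them.
So the copy exports more than $N/(2q)-1\geq4(k+1)q^2$ items, a contradiction.

Every plain copy exports an item, so the claim implies $e\geq1$.
Set $z=q/(6e)\geq1$.
At most $e(2z+1)\leq q/2$ copies have index distance less than $z$ from some rich copy.
Each of the other copies, of which there are at least $q/2$, is plain.
It exports an item to a rich copy at cost at least $z\sigma/2\geq LB/(24e)$.
Comparing with the total cost that the bins of the rich copies can bear,
\[
\frac q2\cdot\frac{LB}{24e}\leq(k+1)eB.
\]
Therefore, $e^2\geq qL/(48(k+1))\geq qL/(72k)>qL/(81k)$.
\end{proof}

\begin{corollary}
\label{cor:additive}
Consider the instances with $H\leq LB$ and $\opt=m$, for fixed positive integers $L$ and $m$.
\begin{itemize}
\item[(a)] If $m\geq2L$ is even, no polynomial-time algorithm guarantees at most $m+\sqrt{mL}/18$ bins, unless $\mathcal P=\mathcal{NP}$.
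\item[(b)] Under ETH, for every $x\geq0$ there is an integer $k\geq2$, depending only on $x$, with the following property.
If $m\geq kL$ is a multiple of $k$, no $O^*(B^x)$-time algorithm guarantees at most $m+\sqrt{mL}/(9k)$ bins.
\end{itemize}
\end{corollary}
\begin{proof}
Run the algorithm on the instance of Theorem~\ref{thm:additive} with $q=m/k$, and stop it at its time bound.
It returns a feasible solution with at most $m+\sqrt{mL}/(9k)$ bins exactly for the yes-instances.
For (a), take $k=2$ and use (F1).
For (b), (F3) provides a $k$ for which $k$-Bin Packing has no $O^*(T^x)$-time algorithm.
\end{proof}

\section{Nested Algorithm}
\label{sec:nested}

This section matches Corollary~\ref{cor:additive} up to a constant factor.
Section~\ref{sec:nested-description} states the algorithm, Section~\ref{sec:nested-dp} supplies its dynamic programming component, and Section~\ref{sec:nested-analysis} bounds its error.

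\subsection{Algorithm Description}
\label{sec:nested-description}

A family of disjoint subsets of $\I$ is \emph{non-crossing} if there are no items $i_1<i_2<i_3<i_4$ with $i_1,i_3$ in one set and $i_2,i_4$ in another.
For distinct due times, the time intervals spanned by two such sets are disjoint or contained in one another, so the family is nested in the sense of \cite{CLM}.

Algorithm~\ref{alg:nested} covers as many items as possible by a non-crossing family of a given size.
It packs the others with the \emph{sequential algorithm} of \cite{CLM} under median-time scheduling.
This algorithm scans the items in order and starts a new bin whenever the next item would make the current set infeasible.

\begin{algorithm}[h]
\caption{Nested Algorithm}
\label{alg:nested}
\begin{algorithmic}[1]
\FOR{$h\in\{1,\ldots,n\}$}
\STATE Find a non-crossing family of at most $h$ feasible sets covering the most items.
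\STATE Use one bin per set, and pack the uncovered items with the sequential algorithm.
\ENDFOR
\STATE Return the solution with the fewest bins.
\end{algorithmic}
\end{algorithm}

\subsection{Non-Crossing Family Computation}
\label{sec:nested-dp}

\begin{lemma}
\label{lem:dp}
Line 2 of Algorithm~\ref{alg:nested} can be executed in polynomial time.
\end{lemma}
\begin{proof}
Let $R(a,b,h)$ be the least number of items of $\{a,\ldots,b\}$ left uncovered by a non-crossing family of at most $h$ feasible subsets of $\{a,\ldots,b\}$.
It is $0$ if $a>b$.
We compute these values in order of increasing $b-a$.
If item $a$ is uncovered, the best value is $1+R(a+1,b,h)$.

Otherwise, $h\geq1$ and $a$ belongs to a set $\{a=i_1<\ldots<i_s\}$ delivered at some $\tau\in\D$.
Put $i_{s+1}=b+1$.
Every other set of the family lies within a single gap $\{i_t+1,\ldots,i_{t+1}-1\}$.
Conversely, this set together with arbitrary non-crossing families in its gaps is non-crossing.
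For each $\tau\in\D$, form a digraph on the triples $(i,g,p)$ with $a\leq i\leq b+1$, $1\leq g\leq h$ and $0\leq p\leq n$.
For $i<i'$ and $g'\geq0$, it has an arc
\[
(i,g,p)\longrightarrow\bigl(i',\,g+g',\,p+R(i+1,i'-1,g')\bigr)
\]
of length $\delta_i(\tau)$, provided that both triples are nodes.
The best value in this case is the least $p$ such that, for some $\tau$ and $g$, there is a path of length at most $B$ from $(a,1,0)$ to $(b+1,g,p)$.
This takes polynomially many shortest path computations, and the family is recovered by backtracking.
\end{proof}

\subsection{Approximability}
\label{sec:nested-analysis}

Lemma~\ref{lem:uncross} shows that few items stay uncovered.
It combines fractional uncrossing, in the spirit of \cite{ABFJSS}, with the vertex argument of Lenstra, Shmoys and Tardos \cite{LST}.
Lemma~\ref{lem:leftover} shows that few items need very few bins.

\begin{lemma}
\label{lem:uncross}
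Some non-crossing family of at most $\opt$ feasible sets covers all but at most $\opt$ items.
\end{lemma}
\begin{proof}
Let $\mu_1,\ldots,\mu_{\opt}\in\D$ be the delivery times of a normal optimal solution.
Choose pairwise distinct reals $x_1<\ldots<x_n$ and $c_1,\ldots,c_{\opt}$ with $|x_i-d_i|\leq1/(8n)$ and $|c_j-\mu_j|\leq1/(8n)$.
This perturbation changes the cost of any set in any bin by at most $1/4$.
Consider the linear program that minimizes $\sum_{i,j}|x_i-c_j|\,y_{ij}$ subject to
\[
\sum_jy_{ij}=1\ \text{ for all } i,\qquad\sum_i|x_i-c_j|\,y_{ij}\leq B+\tfrac14\ \text{ for all } j,\qquad y\geq0.
\]
It is feasible and bounded, so it has an optimal vertex $y$.
At most $n+\opt$ coordinates of $y$ are positive.
Hence, the sets $\cS_j=\{i:y_{ij}=1\}$ cover all but at most $\opt$ items.
The original cost of $\cS_j$ at $\mu_j$ is an integer and is at most $B+1/2$, so $\cS_j$ is feasible.

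Take two different non-empty sets $\cS_j$ and $\cS_{j'}$, and let $\phi(x)=|x-c_{j'}|/|x-c_j|$.
We claim that $\phi(x_i)\geq\phi(x_{i'})$ for all $i\in\cS_j$ and $i'\in\cS_{j'}$.
If not, choose a small $\theta>0$.
Move a fraction $\theta/|x_i-c_j|$ of $i$ from $j$ to $j'$, and a fraction $\theta/|x_{i'}-c_j|$ of $i'$ from $j'$ to $j$.
The cost of bin $j$ is unchanged, and that of bin $j'$ changes by $\theta(\phi(x_i)-\phi(x_{i'}))<0$.
This contradicts optimality.

Set $\lambda=\min_{i\in\cS_j}\phi(x_i)$ and $f(x)=(x-c_{j'})^2-\lambda^2(x-c_j)^2$.
By the claim, $f(x_i)\geq0$ for $i\in\cS_j$ and $f(x_i)\leq0$ for $i\in\cS_{j'}$.
Suppose that the two sets cross, at points $z_1<z_2<z_3<z_4$.
Since $f$ has degree at most 2, its third divided difference vanishes:
\[
\sum_{s=1}^4\frac{f(z_s)}{\prod_{t\neq s}(z_s-z_t)}=0.
\]
The denominators alternate in sign and the numerators alternate weakly, so all four terms are zero.
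Then $f$ has four roots, which is impossible because $f(c_j)>0$.
\end{proof}

\begin{lemma}
\label{lem:leftover}
The sequential algorithm packs any $p$ items of $\I$ into at most $\sqrt{pH/B}+1$ bins.
\end{lemma}
\begin{proof}
Suppose that it uses $g\geq2$ bins.
For $j<g$, let $n_j\geq1$ be the number of items in bin $j$, and let $\ell_j$ be the distance between the first due times of bins $j$ and $j+1$.
Bin $j$ together with the first item of bin $j+1$ is infeasible.
Delivering these items at the midpoint of their span costs at most $(n_j+1)\ell_j/2\leq n_j\ell_j$, so $n_j\ell_j>B$.
Since $\sum_jn_j\leq p$ and $\sum_j\ell_j\leq H$, the Cauchy--Schwarz inequality gives $(g-1)\sqrt B\leq\sum_{j<g}\sqrt{n_j\ell_j}\leq\sqrt{pH}$.
\end{proof}

\begin{theorem}
\label{thm:nested}
The nested algorithm runs in polynomial time and uses at most $\opt+\sqrt{\opt H/B}+1$ bins.
\end{theorem}
\begin{proof}
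Lemma~\ref{lem:dp} gives the running time.
In iteration $h=\opt$, at most $\opt$ items are uncovered by Lemma~\ref{lem:uncross}.
Apply Lemma~\ref{lem:leftover} to them.
\end{proof}

\section{Sweep Algorithm}
\label{sec:sweep}

The nested algorithm is nearly optimal where deliveries are frequent.
We now treat the periods where they are not.
Section~\ref{sec:sweep-description} states the algorithm, Section~\ref{sec:assignment} implements it with calls to $k$-Bin Packing, and Section~\ref{sec:sweep-analysis} analyzes it.
Section~\ref{sec:combination} combines the two algorithms and proves the converse of Theorem~\ref{thm:ratio}.
Throughout, $k\geq1$ is a fixed integer and
\[
K_1=12(k+1)^2,\qquad K_2=8(k+1)K_1,\qquad K=5K_2.
\]

\subsection{Algorithm Description}
\label{sec:sweep-description}

The algorithm sweeps over a set $\J\subseteq\I$ of consecutive items.
For each open bin, it records a delivery time and a \emph{balance}, which is a lower bound on the unused part of $B$.
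Only polynomially many balances are allowed.
Let $\Delta=\{|d-d'|:d,d'\in\D\}$.
Let $\Gamma_0$ consist of the integers in $[0,B]$ of the form
\begin{equation}
\label{eq:gamma}
z\bigl(\lfloor\pi/n\rfloor+1\bigr)+\xi_1+\ldots+\xi_K,\qquad z\in\{0,\ldots,n^2\},\quad\pi,\xi_1,\ldots,\xi_K\in\Delta.
\end{equation}
The set of allowed balances is $\Gamma=\Gamma_0\cup\{B-\gamma:\gamma\in\Gamma_0\}$.
It has size $n^{O(K)}$, and it contains $0$ and $B$ because $0\in\Delta$.

We build a digraph whose nodes are pairs $(\cP,\cO)$.
The set $\cP$ of packed items is a prefix of $\J$ from which at most $2K^2$ items have been removed.
The multiset $\cO$ of open bins consists of at most $5K$ pairs $(\mu,\gamma)\in\D\times\Gamma$.
There are three kinds of arcs between nodes.
\begin{itemize}
\item \emph{Open}, of length 1: add a pair $(\mu,B)$ to $\cO$.
\item \emph{Close}, of length 0: remove a pair from $\cO$.
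\item \emph{Pack}, of length 0: enlarge $\cP$ to $\cP'$, and replace between one and $k$ pairs $(\mu_j,\gamma_j)$ of $\cO$ by pairs $(\mu_j,\gamma_j')$ with $\gamma'_j\leq\gamma_j$.
The arc is present if the items of $\cP'\setminus\cP$ can be assigned to these bins so that bin $j$ receives cost at most $\gamma_j-\gamma'_j$.
\end{itemize}
The \emph{sweep algorithm} finds a shortest path from $(\emptyset,\emptyset)$ to $(\J,\emptyset)$ and carries out its arcs.
A path exists, because each item can be packed alone.
Balances start at $B$ and stay non-negative, so a path of length $m$ gives a feasible solution with at most $m$ bins.
There are $n^{O(K^2)}$ nodes and candidate arcs.

\subsection{Assignment Computation}
\label{sec:assignment}

It remains to test the Pack arcs.
The cost of an item depends on its bin, and Lemma~\ref{lem:assignment} removes this dependence.
Its last two steps, encoding counts in high-order digits and equalizing capacities, are standard (compare \cite{JKMS,BDW}).

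\begin{lemma}
\label{lem:assignment}
Consider a subset of $\I$ and $1\leq h\leq k$ bins with delivery times $\mu_1\leq\ldots\leq\mu_h$ in $\D$ and integer budgets $b_1,\ldots,b_h\in[0,B]$.
We can find an assignment within the budgets, or determine that none exists, in polynomial time with $n^{O(k^2)}$ calls to $k$-Bin Packing.
Each call has at most $n+k$ numbers and capacity $T=2(B+1)(n+1)^{2k}$.
\end{lemma}
\begin{proof}
It suffices to decide existence, because we can then fix the items one at a time and reduce the budgets accordingly.

Item $i$ lies in \emph{gap} $g\in\{0,\ldots,h\}$ if exactly $g$ of the delivery times are at most $d_i$.
In an assignment, it goes \emph{left} if its bin $j$ satisfies $j\leq g$, and \emph{right} otherwise.
If $i<i'$ lie in the same gap, $i$ goes right and $i'$ goes left, then exchanging them increases the cost of neither bin.
So we may assume that the left-going items form a prefix of each gap, and we enumerate these prefixes.

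This divides the items by gap and direction into $2h$ possibly empty classes, which we number $c=0,\ldots,2h-1$.
The left class of gap $g\geq1$ has \emph{base} $\beta_c=\mu_g$ and eligible bins $j\leq g$.
The right class of gap $g<h$ has base $\beta_c=\mu_{g+1}$ and eligible bins $j>g$.
For an item $i$ of class $c$, set $s_i=\delta_i(\beta_c)$.
In an eligible bin $j$, its cost is $s_i+|\beta_c-\mu_j|$.

Next, enumerate the number $n_{cj}$ of class $c$ items in bin $j$, for all $c$ and $j$.
These numbers must vanish for ineligible bins and add up to the class sizes.
There are $n^{O(k^2)}$ guesses in total.
Set $b'_j=b_j-\sum_cn_{cj}|\beta_c-\mu_j|$, and discard the guess if some $b'_j<0$ or some $s_i>B$.
We must decide whether there is an assignment with the guessed counts in which the values $s_i$ in each bin $j$ sum to at most $b'_j$.

Give item $i$ of class $c$ the size $s_i+(B+1)(n+1)^c$, and give bin $j$ the capacity
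\[
C_j=b'_j+(B+1)\sum_cn_{cj}(n+1)^c.
\]
An assignment as required respects these capacities.
Conversely, take a packing that respects them, with counts $n'_{cj}$.
Since $b'_j\leq B$, we have $\sum_cn'_{cj}(n+1)^c\leq\sum_cn_{cj}(n+1)^c$ for every $j$.
The two sides have the same sum over $j$, so equality holds for every $j$.
Uniqueness of base-$(n+1)$ representations gives $n'_{cj}=n_{cj}$.
The values $s_i$ in bin $j$ therefore sum to at most $b'_j$.

Finally, $C_j<T/2$ for all $j$.
Add the numbers $T-C_1,\ldots,T-C_h$ and $k-h$ copies of $T$.
These $k$ numbers must occupy different bins of capacity $T$, where they leave room $C_1,\ldots,C_h,0,\ldots,0$.
All item sizes are positive, so we obtain an equivalent instance of $k$-Bin Packing.
\end{proof}

\subsection{Approximability}
\label{sec:sweep-analysis}

A solution for $\J$ is \emph{sparse} if its delivery times belong to $\D$ and every closed time interval of length $4B$ contains at most $K$ deliveries.
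Lemma~\ref{lem:sparse} duplicates every $(k+1)$-th delivery of such a solution.
The duplicates make room for rounding the costs of nearby items, as in classical approximation schemes for scheduling \cite{HS}.
Apart from a few exceptions, the items between two duplicates are shared by only $k$ bins, and these are packed exactly.

\begin{lemma}
\label{lem:sparse}
If $\J$ has a sparse solution with $m$ bins, then the sweep algorithm uses at most $m+\lfloor m/(k+1)\rfloor$ bins.
\end{lemma}
\begin{proof}
Number the bins so that $\mu_1\leq\ldots\leq\mu_m$, and let $g=\lfloor m/(k+1)\rfloor$.
We modify the solution and then describe a path of length at most $m+g$.

\emph{Spare bins.}
For $t\in\{1,\ldots,g\}$, add a \emph{spare} bin delivered at $p_t=\mu_{t(k+1)}$.
An item is \emph{near} if its due time is within $B/K$ of some $p_t$.
From each original bin $j$ that has near items, remove one of maximum cost $\pi_j$ among them.
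Move it to a spare bin delivered within $B/K$ of its due time.
For the other bins, set $\pi_j=0$.
A bin that gives an item to spare bin $t$ is delivered within $2B$ of $p_t$.
By sparsity, each spare bin receives at most $K$ items, so its cost is at most $B$.

\emph{Zones.}
Put $p_0=-\infty$ and $p_{g+1}=+\infty$.
For $t\in\{0,\ldots,g\}$, \emph{zone} $t$ consists of the items of $\J$ with $p_t+B/K<d_i<p_{t+1}-B/K$.
Each zone is a set of consecutive items, and the zones partition the items that are not near.
An item of zone $t$ is \emph{local} if its bin $j$ satisfies $t(k+1)<j<(t+1)(k+1)$, and \emph{stray} otherwise.
The local items of a zone occupy at most $k$ bins, and no bin has local items in two zones.

For a stray item $i$ of zone $t$ in bin $j$, either $\mu_j\leq p_t<d_i$ or $d_i<p_{t+1}\leq\mu_j$.
Its cost thus exceeds $B/K$, so each bin has fewer than $K$ stray items.
Moreover, $\mu_j$ is within $B$ of $p_t$ or $p_{t+1}$.
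Hence, the stray items of a zone occupy at most $2K$ bins, and there are at most $2K^2$ of them.

\emph{Charges.}
We give each non-local item a \emph{charge} that is at least its cost.
Stray items and items in spare bins are charged their exact cost, which belongs to $\Delta$.
A near item that stayed in bin $j$ is charged its cost rounded up to a multiple of $u_j=\lfloor\pi_j/n\rfloor+1$.
Rounding adds at most $\pi_j/n$ per item, and bin $j$ has lost cost $\pi_j$.
Therefore, in every bin,
\begin{equation}
\label{eq:charges}
\text{total charge}+\text{cost of local items}\leq B.
\end{equation}
Since $\pi_j<nu_j$, each rounded charge is at most $nu_j$.
So any sum of charges from one bin has the form \eqref{eq:gamma} and belongs to $\Gamma_0$.

\emph{The path.}
Process the near items and the non-empty zones from left to right.
A near item gets a Pack arc of its own.
In a zone, first pack all local items, if there are any, with one arc, and then pack the stray items one by one.
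The packed set is always a prefix of $\J$ with at most $2K^2$ items removed.
Open each non-empty bin just before its first use, and close it just after its last use.

When a non-local item is packed, decrease the balance of its bin by its charge.
When a bin receives its local items, set its balance to the total charge of its items that are still unpacked.
The decrease in this step is $B$ minus the total charge of the bin, which covers the local items by \eqref{eq:charges}.
Until this step, if it occurs, the balance is $B$ minus a sum of charges.
After it, the balance is a sum of charges.
Thus, the balance always lies in $\Gamma$.

It remains to count the open bins.
A bin with one item of index at most $i$ and one of index at least $i$ is delivered within $B$ of $d_i$.
For any $i$, there are at most $K$ original and $K$ spare bins of this kind.
So at most $2K$ bins are open when a near item is packed.
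While a zone is processed, each open bin has an item in the zone or has items on both sides of it.
This allows at most $(k+2K)+2K\leq5K$ open bins.
All nodes and arcs of the path therefore exist.
\end{proof}

\subsection{Combined Algorithm}
\label{sec:combination}

Algorithm~\ref{alg:combined} cuts the horizon into periods and solves each with the better of our two algorithms.
Cutting where few bins are affected is a familiar device \cite{HM}, which usually adds an $\epsilon$ to the ratio.
We avoid this loss by cutting only around periods in which the nested algorithm saves enough bins to pay for the cuts.

\begin{algorithm}[h]
\caption{Combined Algorithm}
\label{alg:combined}
\begin{algorithmic}[1]
\FOR{$1\leq a\leq b\leq n$}
\STATE Run the nested and the sweep algorithm on $\{a,\ldots,b\}$, and keep the better solution.
\STATE Create an arc from $a$ to $b+1$ whose length is the number of bins in this solution.
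\ENDFOR
\STATE Return the union of the solutions on a shortest path from $1$ to $n+1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:combined}
For every fixed $k\geq1$, the combined algorithm is $(1+\frac1{k+1})$-approximate.
It runs in polynomial time, apart from $n^{O(k^6)}$ calls to $k$-Bin Packing with at most $n+k$ numbers and capacity $2(B+1)(n+1)^{2k}$.
\end{theorem}
\begin{proof}
The running time follows from Theorem~\ref{thm:nested}, Lemma~\ref{lem:assignment} and $K=O(k^3)$.
For the ratio, it suffices to exhibit one good partition of $\I$ into sets of consecutive items.
Let $\epsilon=1/(k+1)\leq1/2$, and fix a normal optimal solution.

For $t\in\mathbb Z$, let $w_t$ be the number of deliveries in the \emph{window} $[tB,(t+1)B)$.
The point $tB$ is \emph{light} if $w_{t-1}+w_t\leq K_1$.
A bin \emph{straddles} $tB$ if it has an item due before $tB$ and an item due at or after $tB$.
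Such a bin is delivered in $[(t-1)B,(t+1)B)$, so at most $K_1$ bins straddle a light point.

All but finitely many points $tB$ are light.
They divide the time axis into half-open \emph{segments}.
A segment is \emph{heavy} if it contains more than $K_2$ deliveries.
Let $h$ be the number of heavy segments, and cut the time axis at their endpoints.
Each resulting \emph{piece} is a heavy segment or a union of segments that are not heavy.
Let $\J_a$ be the set of items due in piece $a$, and let $m_a$ be the number of optimal bins that meet $\J_a$.
A bin that meets $s$ pieces straddles at least $s-1$ cuts, so
\begin{equation}
\label{eq:cuts}
\sum_am_a\leq\opt+2hK_1.
\end{equation}
Restricting the optimal bins to $\J_a$, with their delivery times unchanged, gives a solution for $\J_a$ with $m_a$ bins.

Suppose that piece $a$ is not a heavy segment.
Each window inside it has at most $K_2$ deliveries.
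By normality, a bin of the restricted solution that is delivered outside the piece comes from a bin straddling one of its ends.
There are at most $K_1\leq K_2$ such bins on each side.
A closed interval of length $4B$ meets at most five windows, so the restricted solution is sparse.
By Lemma~\ref{lem:sparse}, the sweep algorithm uses at most $(1+\epsilon)m_a$ bins on $\J_a$.

Now suppose that piece $a$ is a heavy segment with $\ell$ windows and $w>K_2$ deliveries.
By normality, $m_a\geq w$.
None of the $\ell-1$ inner window boundaries is light, so $(\ell-1)K_1\leq2w$.
Hence, $\ell\leq3m_a/K_1=\epsilon^2m_a/4$.
The horizon of $\J_a$ is less than $\ell B$, so by Theorem~\ref{thm:nested} the nested algorithm uses at most
\[
m_a+\sqrt{m_a\ell}+1\leq m_a+\frac{\epsilon m_a}2+1\leq(1+\epsilon)m_a-3K_1
\]
bins on $\J_a$.
The last inequality holds because $\epsilon m_a/2>\epsilon K_2/2=4K_1$.

Summing over the pieces and using \eqref{eq:cuts}, the number of bins is at most
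\[
(1+\epsilon)(\opt+2hK_1)-3hK_1\leq(1+\epsilon)\opt.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:main}
For every fixed integer $k\geq2$ and real $x\geq0$, the following are equivalent.
\begin{itemize}
\item[(a)] $k$-Bin Packing is solvable in $O^*(T^x)$ time.
\item[(b)] Container delivery scheduling has a $(1+\frac1{k+1})$-approximate algorithm running in $O^*(B^x)$ time.
\item[(c)] For some $\rho<1+\frac1k$, it has an asymptotically $\rho$-approximate algorithm running in $O^*(B^x)$ time.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:combined} shows that (a) implies (b), since its calls have capacity $n^{O(k)}B$.
Clearly, (b) implies (c).
Theorem~\ref{thm:ratio} shows that (c) implies (a).
\end{proof}

\begin{corollary}
\label{cor:scheme}
The following hold for container delivery scheduling.
\begin{itemize}
\item[(a)] For every fixed $\epsilon\in(0,1/2]$, the ratio $1+\epsilon$ is achievable in $O^*(B^{\lceil1/\epsilon\rceil-2})$ time.
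This is a polynomial-time approximation scheme if $B$ or $H$ is polynomially bounded in $n$.
\item[(b)] An asymptotic ratio below $3/2$ is not achievable in polynomial time, unless $\mathcal P=\mathcal{NP}$.
Under SETH, it is not achievable in $O^*(B^x)$ time for any $x<1$.
\item[(c)] Under ETH, the exponent of $B$ in (a) cannot be replaced by $o(1/\epsilon)$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), use Theorem~\ref{thm:combined} and (F1) with $k=\lceil1/\epsilon\rceil-1$.
We may assume that $B<nH$, as otherwise one bin suffices.
For (b), use Theorem~\ref{thm:main} with $k=2$, together with (F1) and (F2).
For (c), take $\epsilon=1/(k+1)$ and use Theorem~\ref{thm:main} and (F3).
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

The obstacle to better ratios in container delivery scheduling is local.
It consists of small groups of bins that share their items with no slack.
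An algorithm that can pack groups of $k$ bins exactly needs only one additional bin for every $k+1$ optimal ones.
An algorithm that beats one additional bin for every $k$ optimal ones can be used to pack such groups.
When many deliveries share a short horizon, additional bins can serve many groups at once, and the loss drops to a square root.

We have not determined the numerical value of the best exponent of $B$ for ratios below $4/3$.
By Theorem~\ref{thm:main}, doing so is the same as determining the best exponent of $T$ for $k$-Bin Packing with $k\geq3$.
The polynomial factor of the combined algorithm has degree $O(k^6)$ and would have to be reduced considerably for practical use.
Finally, the best polynomial-time coefficient of $\sqrt{mL}$ in the additive error lies between $1/18$ and $1$ if $\mathcal P\neq\mathcal{NP}$, and we leave its value open.

\appendix
\section{Nomenclature}

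\begin{center}
\small
\begin{tabular}{ll}
\toprule
Name & Description\\
\midrule
\multicolumn{2}{l}{\textbf{Problem Definition}}\\
$\I$, $n$, $B$ & Items, their number, and the bound on the cost of a bin.\\
$d_i$, $\D$, $H$ & Due time of item $i$, set of due times, and horizon.\\
$\delta_i(\tau)$ & Cost $|d_i-\tau|$ of delivering item $i$ at time $\tau$.\\
$\mu_j$, $\opt$ & Delivery time of bin $j$, and optimal number of bins.\\
$k$, $N$, $T$ & Number of bins, number of integers, and capacity in $k$-Bin Packing.\\
\midrule
\multicolumn{2}{l}{\textbf{Lower Bounds (Section~\ref{sec:lower})}}\\
$q$, $\sigma$ & Number and spacing of the gadget copies.\\
$\tau_j$, $M$ & Anchor times, and number of anchors at each of them.\\
$L$ & Upper bound on $H/B$.\\
\midrule
\multicolumn{2}{l}{\textbf{Algorithms (Sections~\ref{sec:nested} and~\ref{sec:sweep})}}\\
$R(a,b,h)$ & Fewest items of $\{a,\ldots,b\}$ missed by at most $h$ non-crossing bins.\\
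$K_1$, $K_2$, $K$ & Thresholds for light points, heavy segments, and sparse solutions.\\
$\Delta$, $\Gamma$ & Distances between due times, and allowed balances.\\
$\cP$, $\cO$ & Packed items and open bins during the sweep.\\
$p_t$ & Delivery time of the $t$-th spare bin.\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
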